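\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hv}{\hat{v}}
\newcommand{\hV}{\hat{V}}
\newcommand{\bz}{\bar{z}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\Gam}{\mathbf{\Gamma}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Estimates of Estimates in Dynamic LQG Games with Dependent Types: A Short Proof by Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear quadratic Gaussian (LQG) game in which players receive conditionally independent private signals about a static state $V$ and act publicly. Heydaribeni and Anastasopoulos showed that, when actions are affine in the players' estimates of $V$ with public coefficients, these estimates follow a linear Gaussian recursion, and each player's estimate of the others' estimates is a public affine function of her own. Their proof couples two Kalman filters per player on augmented states. We give a proof that uses neither filter. For positive definite covariances, we run the same strategies on signals made of pure noise, which makes the players independent, and then restore $V$ by completing a square. This puts every estimate in closed form, and the theorem is read off from that formula. A short separate argument covers singular covariances, without the closed form. In the positive definite case we also recover the Markov decision problem of a single player and, under affine dependence and finiteness conditions that we state, her affine best response.
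\end{abstract}

\section{Introduction}

With a single controller, the linear quadratic Gaussian (LQG) problem splits into a filter and a linear feedback law~\cite{KuVa86}. With several controllers who know different things, actions also carry information. Linear laws may then fail to be optimal~\cite{Wi68}, although they remain optimal for some information structures~\cite{HoCh72}.

For strategic players with independent types, the public belief is a product of one factor per player, and each factor is updated from that player's action~\cite{VaSiAn}. Under linear strategies the factors are Gaussian~\cite{VaAn16}. Dependent types are harder, because each player has to forecast the forecasts of the others~\cite{To83}. This regress has been reduced to finitely many variables in models of trading~\cite{FoVi96} and of signaling with private monitoring~\cite{CiKo}. In continuous-time LQG games it has been represented through beliefs about the primitive shocks~\cite{Ba26}.

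Heydaribeni and Anastasopoulos~\cite{HeAn19} resolved the regress for a game in which the players repeatedly observe a hidden Gaussian state $V$ in independent noise. Their main theorem (Theorem~1 of~\cite{HeAn19}) makes two assertions about linear strategies. The private estimates of $V$ obey a linear Gaussian recursion, and their conditional means given $V$ and the past actions are public affine functions of $V$. The two assertions are proved in a joint induction. Each step runs two Kalman filters per player, on states with $N+2$ and $N$ blocks for $N$ players, and each filter supplies coefficients to the other. The extended version~\cite{HeAn20} contains the only other proof that we know, and it arrives at six coupled update maps \cite[Eq.~(16)]{HeAn20}.

In this paper, we prove the theorem without these filters. For positive definite covariances the proof consists of one Gaussian conditioning per player and period, in the dimension of $V$, and one completed square. It gives explicit coefficients, and it allows strategy matrices of any rank that depend in any measurable way on past actions.

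The idea is the following. The players' signals are dependent only because they all contain $V$. Suppose that we delete $V$ from the signals and leave the strategies as they are. The types are then independent, and they remain independent given the actions. The true game differs from this reference game by a likelihood ratio that involves each player's signals only through their sum, and its logarithm is linear in these sums. Reweighting a Gaussian law in this way only shifts its mean. It follows that a player's estimate is a public matrix times the sum of her own signals, plus a public vector. Both assertions of the theorem follow from this formula.

The tools are not new. Making the measurements independent by a change of measure is Witsenhausen's static reduction~\cite{Wi88} (see also~\cite{HoYu}). Its use to take an unknown initial state out of a linear filtering problem appears in work of Makowski and Sowers~\cite{Ma86,SoMa88}. Our induction in the reference game is the independent-types update of~\cite{VaSiAn,VaAn16}, and adding precision-weighted signals is the information form of linear estimation~\cite{AnMo79}. The theorem itself, and the insight that conditional independence is what stops the regress, are due to~\cite{HeAn19,HeAn20}. Our contribution is the reduction of their game to the reference game, together with the closed forms that it yields.

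Sections~\ref{sec:model} and~\ref{sec:concept} set up the game and the strategies. Section~\ref{sec:main} proves the main theorem and then derives the decision problem of one player. Section~\ref{sec:alg} collects the resulting recursions, and Section~\ref{sec:concl} concludes.

\subsection{Notation}
We keep the notation of~\cite{HeAn19} where possible. Random vectors are upper case, their values are lower case, and matrices are bold. Superscripts refer to players and subscripts to times. The superscript $-i$ stacks the blocks of all players $j\ne i$ vertically, and $\mathfrak{D}(\cdot)$ places them along a diagonal. A prime denotes the transpose and $\dagger$ the Moore--Penrose inverse. Statements about conditional laws hold almost surely.

We use two elementary facts about Gaussian vectors.

\emph{(G1)} Let $(Y,U)$ be jointly Gaussian, possibly degenerate, and put $\mat{R}=\Cov(Y,U)\Cov(U)^\dagger$. Given $U=u$, the vector $Y$ is Gaussian with mean $\EE Y+\mat{R}(u-\EE U)$ and covariance $\Cov(Y)-\mat{R}\Cov(U,Y)$.

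\emph{(G2)} For every vector $v$, completing the square gives
\[
e^{v'z}N(\bz,\mat{C})(dz)=e^{v'\bz+\frac12v'\mat{C}v}N(\bz+\mat{C}v,\mat{C})(dz).
\]

\section{Model}\label{sec:model}

The players are $\cN=\{1,\dots,N\}$ with $N\ge2$, and the periods are $t=1,\dots,T$. Nature draws $V\sim N(\mat0,\Sig)$ in $\mathbb{R}^{N_v}$ once. In period $t$, player $i$ privately sees
\begin{equation}
x^i_t=v+w^i_t,\qquad W^i_t\sim N(\mat0,\mat{Q}^i),
\end{equation}
where $V$ and all the $W^i_t$ are mutually independent. For convenience we define the signals for $t=T+1$ as well. The players then simultaneously choose actions $a^i_t\in\mathbb{R}^{N_a}$, which everyone observes. Player $i$ therefore acts on the history $h^i_t=(x^i_{1:t},a_{1:t-1})$, possibly with private randomization. She maximizes the expectation of $\sum_tR^i(V,A_t)$, where $R^i$ is a quadratic form whose values are not revealed during play.

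\section{Solution Concept}\label{sec:concept}

The solution concept in~\cite{HeAn19} is perfect Bayesian equilibrium, which asks for beliefs that obey Bayes' rule and strategies that are optimal given those beliefs. We treat these two ingredients for the following class of strategies. Let
\begin{equation}
\hv^i_t=\EE[V|h^i_t],\qquad \hv^i_0=\mat0 .
\end{equation}
A quantity with time index $t$ is \emph{public} if it is a Borel function of $a_{1:t-1}$. Player $j$'s strategy is \emph{linear} at time $k$ if
\begin{equation}\label{eq:linear}
a^j_k=\mat{L}^j_k\hv^j_k+m^j_k
\end{equation}
with $\mat{L}^j_k$ and $m^j_k$ public. No rank condition is placed on $\mat{L}^j_k$.

\section{Structured Strategies}\label{sec:main}

We first write down the quantities that will summarize a history. Let $\Sig$ and all $\mat{Q}^j$ be positive definite. Put $\Lam^j=(\mat{Q}^j)^{-1}$ and
\begin{equation}
z^j_t=\Lam^j(x^j_1+\dots+x^j_t).
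\end{equation}
Given public coefficients $(\mat{L}^j_t,m^j_t)$, we define public vectors $\bz^j_t$ and matrices $\mat{C}^j_t$. They will be the conditional mean and covariance of $Z^j_t$ in the reference game. Start from $\bz^j_1=\mat0$ and $\mat{C}^j_1=\Lam^j$, and set
\begin{subequations}\label{eq:rec}
\begin{align}
u_t&=\textstyle\sum_{l}\bz^l_t,\\
\mat{P}^j_t&=\textstyle\big(\Sig^{-1}+t\sum_l\Lam^l-\sum_{l\ne j}\mat{C}^l_t\big)^{-1},\label{eq:P}\\
\mat{K}^j_t&=\mat{L}^j_t\mat{P}^j_t,\qquad
\Gam^j_t=\mat{C}^j_t\mat{K}^{j\prime}_t(\mat{K}^j_t\mat{C}^j_t\mat{K}^{j\prime}_t)^\dagger,\\
\bz^j_{t+1}&=\bz^j_t+\Gam^j_t(a^j_t-m^j_t-\mat{K}^j_tu_t),\label{eq:zbar}\\
\mat{C}^j_{t+1}&=\mat{C}^j_t-\Gam^j_t\mat{K}^j_t\mat{C}^j_t+\Lam^j.\label{eq:C}
\end{align}
\end{subequations}
Dropping indices, $\Gam\mat{K}\mat{C}=\mat{C}^{1/2}\mat{\Pi}\mat{C}^{1/2}$ for an orthogonal projection $\mat{\Pi}$. By induction $\Lam^j\preceq\mat{C}^j_t\preceq t\Lam^j$, so the inverse in \eqref{eq:P} exists and is positive definite. Our candidate for player $j$'s estimate is
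\begin{equation}\label{eq:xi}
\xi^j_t=\mat{P}^j_t\Big(z^j_t+\sum_{l\ne j}\bz^l_t\Big)=\mat{P}^j_t(z^j_t-\bz^j_t+u_t).
\end{equation}
For $t=0$ we set $z^j_0=\bz^j_0=\xi^j_0=\mat0$ and $\mat{P}^j_0=\Sig$.

\subsection{State Evolution}

As in~\cite{HeAn19}, player $i$'s state is $s^i_t=[\,v\,;\hv^i_{t-1}\,;\hv^{-i}_{t-1}\,;x^i_t\,]$. Parts (a) and (b) below are Theorem~1 of that paper. Part (c) gives the closed forms.

\begin{theorem}\label{th:main}
Let $\Sig$ and the $\mat{Q}^j$ be any covariance matrices, and let all players use linear strategies at all times $k\le t-1$. There are public $\mat{F}^j_t,\mat{G}^j_t,c^j_t,\mat{E}^i_t,f^i_t$ with the following properties.

(a) For every $j$,
\begin{equation}\label{eq:one}
\hv^j_t=\mat{F}^j_t\hv^j_{t-1}+\mat{G}^j_tx^j_t+c^j_t .
\end{equation}
Consequently the state follows the linear Gaussian recursion
\begin{equation}\label{eq:state}
s^i_{t+1}=\mat{A}^i_ts^i_t+\mat{H}^i_t\begin{bmatrix}w^{-i}_t\\ w^i_{t+1}\end{bmatrix}+d^i_t,
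\end{equation}
with $d^i_t=[\,\mat0\,;c^i_t\,;c^{-i}_t\,;\mat0\,]$ and
\begin{align*}
\mat{A}^i_t&=\begin{bmatrix}\mat I&\mat0&\mat0&\mat0\\ \mat0&\mat{F}^i_t&\mat0&\mat{G}^i_t\\ \mat{G}^{-i}_t&\mat0&\mathfrak{D}(\mat{F}^{-i}_t)&\mat0\\ \mat I&\mat0&\mat0&\mat0\end{bmatrix},\\
\mat{H}^i_t&=\begin{bmatrix}\mat0&\mat0\\ \mat0&\mat0\\ \mathfrak{D}(\mat{G}^{-i}_t)&\mat0\\ \mat0&\mat I\end{bmatrix}.
\end{align*}

(b) For every $i$,
\begin{equation}\label{eq:b}
\EE[\hV^{-i}_t|v,a_{1:t-1}]=\EE[\hV^{-i}_t|v,h^i_t]=\mat{E}^i_tv+f^i_t .
\end{equation}

(c) If $\Sig$ and all $\mat{Q}^j$ are positive definite, then $\hv^j_t=\xi^j_t$, and one can take
\begin{align*}
&\mat{F}^j_t=\mat{P}^j_t(\mat{P}^j_{t-1})^{-1},\qquad \mat{G}^j_t=\mat{P}^j_t\Lam^j,\\
&c^j_t=\textstyle\mat{P}^j_t\sum_{l\ne j}(\bz^l_t-\bz^l_{t-1}),\\
&\mat{E}^i_t=[\,\mat{P}^j_t\mat{C}^j_t\,]_{j\ne i},\qquad f^i_t=[\,\mat{P}^j_tu_t\,]_{j\ne i}.
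\end{align*}
\end{theorem}

Averaging \eqref{eq:b} over $V$ given $h^i_t$ yields
\begin{equation}
\EE[\hV^{-i}_t|h^i_t]=\mat{E}^i_t\hv^i_t+f^i_t,
\end{equation}
which is the statement that ends the hierarchy of estimates.

In~\cite{HeAn19}, the conditioning in (b) is printed as $(v,a^{-i}_{1:t-1})$. The vector $f^i_t$ constructed there also depends on player $i$'s past actions, and \cite{HeAn20} conditions on all of $a_{1:t-1}$, as we do. When the $\mat{L}^j_k$ and $m^j_k$ are constants, all the variables are jointly Gaussian, so (G1) also gives an affine formula for the printed conditioning.

The proof in~\cite{HeAn19} inverts $\Sig$, as well as an innovation covariance that is singular whenever $\mat{Q}^i$ is. The positive definite case is thus the one treated there, and we prove it now. Singular covariances are handled in the Appendix. The work is done by the next lemma, in which one player is free to deviate.

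\begin{lemma}\label{lem}
Let $\Sig$ and all $\mat{Q}^j$ be positive definite. Fix $i$, $t$ and public coefficients $(\mat{L}^j_k,m^j_k)$ for $j\in\cN$ and $k<t$. Suppose that each $j\ne i$ plays $a^j_k=\mat{L}^j_k\xi^j_k+m^j_k$ for $k<t$, and that $i$ uses an arbitrary strategy. Then:

(i) given $h^i_t$, we have $V\sim N(\xi^i_t,\mat{P}^i_t)$;

(ii) given $(v,h^i_t)$, the vectors $Z^j_t$, $j\ne i$, are independent, with $Z^j_t\sim N(\bz^j_t+\mat{C}^j_tv,\mat{C}^j_t)$.
\end{lemma}

\begin{proof}
\emph{Step 1: remove $V$ from the signals.} Let $\PP$ be the law of the game. Let $\PP_0$ be its law when $V$ has the same prior and the players use the same maps from histories to actions, but the signals are $X^j_k=W^j_k$. We claim that for $k\le t$, under $\PP_0$ and given $a_{1:k-1}$,
\begin{equation}\label{eq:claim}
\begin{gathered}
V,\,X^1_{1:k},\dots,X^N_{1:k}\ \text{are independent},\\
V\sim N(\mat0,\Sig),\qquad Z^j_k\sim N(\bz^j_k,\mat{C}^j_k)\quad(j\ne i).
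\end{gathered}
\end{equation}
This holds for $k=1$, since $Z^j_1=\Lam^jW^j_1$ has covariance $\Lam^j$.

Assume it for some $k<t$, and fix $a_{1:k-1}$. Each $A^j_k$ is generated from $X^j_{1:k}$ alone, so $V$ and the $N$ pairs $(X^j_{1:k},A^j_k)$ are independent. Conditioning on $a_k$ therefore preserves independence, leaves the law of $V$ unchanged, and conditions each $X^j_{1:k}$ only on $a^j_k$. For $j\ne i$, \eqref{eq:xi} gives
\begin{equation}\label{eq:act}
A^j_k=\mat{K}^j_k(Z^j_k-\bz^j_k)+\mat{K}^j_ku_k+m^j_k .
\end{equation}
By (G1), the new law of $Z^j_k$ is $N(\bz^j_{k+1},\mat{C}^j_k-\Gam^j_k\mat{K}^j_k\mat{C}^j_k)$. The next signals are fresh independent noises, and $Z^j_{k+1}=Z^j_k+\Lam^jW^j_{k+1}$. In view of \eqref{eq:C}, this proves \eqref{eq:claim} for $k+1$.

\emph{Step 2: put $V$ back.} The two laws of $(V,X_{1:t},A_{1:t-1})$ share the prior and the strategies. Their likelihood ratio is therefore the product of the ratios of the signal densities:
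\begin{align*}
\frac{d\PP}{d\PP_0}&=\prod_{j\in\cN}\prod_{k\le t}\exp\big(v'\Lam^jx^j_k-\tfrac12v'\Lam^jv\big)\\
&=\prod_{j\in\cN}\exp\big(v'z^j_t-\tfrac t2v'\Lam^jv\big).
\end{align*}
By Bayes' rule and \eqref{eq:claim}, the $\PP$-law of $(V,Z^{-i}_t)$ given $h^i_t$ is proportional to
\[
e^{v'z^i_t-\frac12v'(\Sig^{-1}+t\sum_l\Lam^l)v}\,dv\prod_{j\ne i}e^{v'z^j}N(\bz^j_t,\mat{C}^j_t)(dz^j).
\]
Apply (G2) to each factor of the product, and collect the exponents using \eqref{eq:P} and \eqref{eq:xi}. The result is
\[
e^{v'(\mat{P}^i_t)^{-1}\xi^i_t-\frac12v'(\mat{P}^i_t)^{-1}v}\,dv\prod_{j\ne i}N(\bz^j_t+\mat{C}^j_tv,\mat{C}^j_t)(dz^j).
\]
The first factor is proportional to $N(\xi^i_t,\mat{P}^i_t)(dv)$, and the others are probability measures for each $v$. This proves (i) and (ii).
\end{proof}

\emph{Proof of Theorem~\ref{th:main} for positive definite covariances:}
Let $k\le t$, and suppose that $\hv_n=\xi_n$ for all $n<k$. Then the strategies \eqref{eq:linear} before time $k$ are those of Lemma~\ref{lem}, and part (i), applied to each player, gives $\hv_k=\xi_k$. Hence $\hv_k=\xi_k$ for all $k\le t$.

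For (a), subtracting two consecutive instances of \eqref{eq:xi} gives
\begin{equation}\label{eq:diff}
(\mat{P}^j_t)^{-1}\xi^j_t-(\mat{P}^j_{t-1})^{-1}\xi^j_{t-1}=\Lam^jx^j_t+\sum_{l\ne j}(\bz^l_t-\bz^l_{t-1}).
\end{equation}
This is \eqref{eq:one} with the coefficients in (c). Stacking these equations and substituting $x^j_t=v+w^j_t$ for $j\ne i$ and $x^i_{t+1}=v+w^i_{t+1}$ gives \eqref{eq:state}. The noise in \eqref{eq:state} is independent of the current and past states and of $A_{1:t-1}$.

For (b), Lemma~\ref{lem}(ii) and \eqref{eq:xi} give, for $j\ne i$,
\[
\EE[\hV^j_t|v,h^i_t]=\mat{P}^j_t(\mat{C}^j_tv+u_t).
\]
The right side is a function of $(v,a_{1:t-1})$, so it is also the conditional mean given $(v,a_{1:t-1})$. \hfill$\blacksquare$

\smallskip
Two extreme cases illustrate the formula. If all $\mat{L}^j_k$ vanish, then $\bz^j_t=\mat0$ and $\mat{C}^j_t=t\Lam^j$, and each player uses only her own signals. If all $\mat{L}^j_k$ have full column rank, then $\bz^j_t=z^j_{t-1}$ and $\mat{C}^j_t=\Lam^j$, and the signals are pooled with a delay of one period.

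\subsection{The LQG Model Seen by Player $i$}

In this subsection the covariances are positive definite. Let
\[
\pi_t=(u_t,\mat{C}^1_t,\dots,\mat{C}^N_t).
\]
Summing \eqref{eq:zbar} over the players gives
\begin{equation}\label{eq:u}
u_{t+1}=u_t+\textstyle\sum_j\Gam^j_t(a^j_t-m^j_t-\mat{K}^j_tu_t),
\end{equation}
so $\pi_{t+1}$ is determined by $\pi_t$, $\mat{L}_t$, $m_t$ and $a_t$. The recursion is defined for every $a_t$, and we use it to specify how the others react when player $i$ deviates. The next result corresponds to Theorem~2 of~\cite{HeAn19}.

\begin{theorem}\label{th:mdp}
Let $\Sig$ and all $\mat{Q}^j$ be positive definite. For every $t$ and $j\in\cN$, let $(\mat{L}^j_t,m^j_t)$ be a Borel function of $\pi_t$, and let each $j\ne i$ play $a^j_t=\mat{L}^j_t\xi^j_t+m^j_t$.

(a) Whatever strategy player $i$ uses, $\hv^i_t=\xi^i_t$, and she faces a Markov decision process with state $(\hv^i_t,\pi_t)$.

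(b) Assume also that each $\mat{L}^j_t$ does not depend on $u_t$ and that each $m^j_t$ is affine in $u_t$. Then the $\mat{C}^j_t$ are deterministic. Set $J^i_{T+1}=0$ and
\begin{multline}\label{eq:dp}
J^i_t(\hv^i_t,u_t)=\sup_{a^i_t}\EE\big[R^i(V,A_t)\\
+J^i_{t+1}(\hV^i_{t+1},U_{t+1})\,\big|\,\hv^i_t,u_t,a^i_t\big].
\end{multline}
If these suprema are finite, they are attained by actions affine in $(\hv^i_t,u_t)$. These actions are optimal from every period onward among all strategies with square-integrable actions.
\end{theorem}

\begin{proof}
Lemma~\ref{lem}(i) gives $\hv^i_t=\xi^i_t$. By Lemma~\ref{lem} and \eqref{eq:act}, given $(h^i_t,a^i_t)$ we can write
\begin{equation}\label{eq:step}
\begin{aligned}
V&=\hv^i_t+\varepsilon,\qquad X^i_{t+1}=V+W^i_{t+1},\\
A^j_t&=m^j_t+\mat{K}^j_t(u_t+\mat{C}^j_tV+\eta^j)\quad(j\ne i),
\end{aligned}
\end{equation}
where $\varepsilon\sim N(\mat0,\mat{P}^i_t)$, the $\eta^j\sim N(\mat0,\mat{C}^j_t)$ and $W^i_{t+1}$ are independent. By \eqref{eq:rec}, \eqref{eq:diff} and \eqref{eq:u}, the next state is a function of $(\hv^i_t,\pi_t,a_t,x^i_{t+1})$. So the conditional law of the reward and the next state depends only on $(\hv^i_t,\pi_t,a^i_t)$. This proves (a).

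Under the assumptions of (b), \eqref{eq:C} does not involve the actions, so all the matrices in \eqref{eq:rec} are deterministic. Put $y=(\hv^i_t,u_t)$. The same equations show that $(V,A_t,\hV^i_{t+1},U_{t+1})$ is an affine function of $(y,a^i_t)$ plus Gaussian noise with a fixed law. Suppose that $J^i_{t+1}$ is a polynomial of degree at most two. Then the expectation in \eqref{eq:dp}, at $a^i_t=a$, has the form
\[
a'\mat{M}a+2a'b(y)+q(y),
\]
with $\mat{M}$ symmetric, $b$ affine and $q$ of degree at most two. A finite supremum forces $\mat{M}\preceq\mat0$ and $b(y)\in\operatorname{range}\mat{M}$. The affine action $a=-\mat{M}^\dagger b(y)$ is then a maximizer, and $J^i_t=q-b'\mat{M}^\dagger b$ again has degree at most two.

Finally, under any strategy with square-integrable actions, all terms are integrable and $\EE[R^i(V,A_t)+J^i_{t+1}|h^i_t]\le J^i_t$. Equality holds for the affine actions. Summing over the remaining periods proves their optimality.
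\end{proof}

The state in (a) is equivalent to the summary $(\hv^i_t,\mat{P}^i_t,\mat{E}^i_t,f^i_t)$, which is part of the state used in~\cite{HeAn19}. Indeed, the matrix $\Om=(\mat{P}^j_t)^{-1}-\mat{C}^j_t\succeq\Sig^{-1}$ does not depend on $j$, and
\[
\big((\mat{P}^j_t\mat{C}^j_t)^{-1}-\mat I\big)^{-1}=\Om^{-1}\mat{C}^j_t .
\]
Thus $\mat{E}^i_t$ determines $\Om^{-1}\mat{C}^j_t$ for each $j\ne i$, while $\mat{P}^i_t$ determines the invertible matrix $\sum_{j\ne i}\mat{C}^j_t$. Together they determine $\Om$ and hence every $\mat{C}^j_t$. Then $f^i_t$ determines $u_t$.

The conditions in (b) are not spelled out in Theorem~2 of~\cite{HeAn19}, but they cannot simply be omitted. If $R^i=|a^i_t|^2$, there is no best response at all. For the role of affine dependence, take scalar variables, $N=T=2$ and $R^1=-(a^1_t-v)^2-(a^2_t)^2$. Choose $\mat{K}^1_1=1$, $m_1=\mat0$, $\mat{L}^2_1=\mat{L}^2_2=0$ and $m^2_2=(u_2)^2$. Then $u_2=a^1_1$, so player~1's first action maximizes $-(a-\hv^1_1)^2-a^4$ and is not affine in $\hv^1_1$.

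\section{Constructing Best Responses and Beliefs}\label{sec:alg}

Under the hypotheses of Theorem~\ref{th:mdp}(b), all the matrices in \eqref{eq:rec} can be computed in advance from the given $\mat{L}_t$. The rest of the computation takes two passes.

\subsection{Backward Programming}
\begin{itemize}
\item Start from $J^i_{T+1}=0$.
\item For $t=T,\dots,1$, use \eqref{eq:step} to find the coefficients $\mat{M},b,q$ of the expectation in \eqref{eq:dp}.
\item Record the action $-\mat{M}^\dagger b$ and the value $J^i_t=q-b'\mat{M}^\dagger b$.
\end{itemize}

\subsection{Forward Programming}
\begin{itemize}
\item Start from $u_1=\mat0$ and $\hv^i_1=\mat{P}^i_1\Lam^ix^i_1$.
\item When $a_t$ is observed, update $u_t$ by \eqref{eq:u}.
\item When $x^i_{t+1}$ is observed, update $\hv^i_t$ by \eqref{eq:zbar} and \eqref{eq:diff}.
\end{itemize}

For an equilibrium, the best responses have to reproduce the given $(\mat{L}^i_t,m^i_t)$ for every player. Conditions under which this fixed point exists are left open in~\cite{HeAn19}, and we do not address them.

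\section{Conclusion}\label{sec:concl}

We proved the main theorem of~\cite{HeAn19} by comparing the game with one in which the signals are pure noise. For positive definite covariances and linear strategies, the comparison shows that each estimate is a public affine function of the sum of the player's own signals. The state recursion is the first difference of this formula, and the estimate of another player's estimate is its conditional mean. The public summary consists of one vector and $N$ matrices, all in the dimension of $V$.

\section*{Appendix: Singular Covariances}

We prove parts (a) and (b) of Theorem~\ref{th:main} for arbitrary covariance matrices. The likelihood ratio need not exist here. Instead we use the conditional independence observed in~\cite{HeAn19,HeAn20}, and prove it along the way.

We claim that for $k\le t$, given $a_{1:k-1}$, the vector $(V,X_{1:k})$ is Gaussian and the blocks $X^j_{1:k}$ are independent given $V$. This holds for $k=1$. Whenever it holds for $k$, (G1) shows that $\hV^j_k$ is a public affine function of $X^j_{1:k}$. If $k<t$, the same is then true of $A^j_k$. Conditioning on these $N$ actions preserves Gaussianity by (G1). It also preserves independence given $V$, because each action involves only one block. Appending $V+W^j_{k+1}$ to block $j$ preserves both properties, and the claim follows.

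Hence $(V,\hV_k)$ is Gaussian given $a_{1:k-1}$, and by (G1) the mean $\EE[\hV^{-i}_k|v,a_{1:k-1}]$ is a public affine function of $v$. By conditional independence, adding $x^i_{1:k}$ to the conditioning does not change it. This proves (b) at every time $k\le t$.

For $t=1$, \eqref{eq:one} is (G1). For $t\ge2$, the claim and (G1) show that $(V,A^{-j}_{t-1},X^j_t)$ is Gaussian given $h^j_{t-1}$, with a public covariance. By (b) at time $t-1$, its mean is a public affine function of $\hv^j_{t-1}$. The history $h^j_t$ consists of $h^j_{t-1}$, the action $a^j_{t-1}$ that it determines, and $(a^{-j}_{t-1},x^j_t)$. One more application of (G1) therefore makes $\hv^j_t$ a public affine function of $(\hv^j_{t-1},x^j_t)$, which is \eqref{eq:one}. Stacking gives \eqref{eq:state} as before. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{KuVa86}
P.~R. Kumar and P.~Varaiya, \emph{Stochastic Systems: Estimation, Identification, and Adaptive Control}. Prentice-Hall, 1986.

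\bibitem{Wi68}
H.~S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol.~6, pp. 131--147, 1968.

\bibitem{HoCh72}
Y.-C. Ho and K.-C. Chu, ``Team decision theory and information structures in optimal control problems, Part~I,'' \emph{IEEE Trans. Autom. Control}, vol.~17, pp. 15--22, 1972.

\bibitem{VaSiAn}
D.~Vasal, A.~Sinha, and A.~Anastasopoulos, ``A systematic process for evaluating structured perfect Bayesian equilibria in dynamic games with asymmetric information,'' arXiv:1508.06269.

\bibitem{VaAn16}
D.~Vasal and A.~Anastasopoulos, ``Signaling equilibria for dynamic LQG games with asymmetric information,'' arXiv:1606.04960, 2016.

\bibitem{To83}
R.~M. Townsend, ``Forecasting the forecasts of others,'' \emph{J. Political Economy}, vol.~91, pp. 546--588, 1983.

\bibitem{FoVi96}
F.~D. Foster and S.~Viswanathan, ``Strategic trading when agents forecast the forecasts of others,'' \emph{J. Finance}, vol.~51, pp. 1437--1478, 1996.

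\bibitem{CiKo}
G.~Cisternas and A.~Kolb, ``Signaling with private monitoring,'' arXiv:2007.15514, 2020.

\bibitem{Ba26}
S.~Babichenko, ``Forecasting and manipulating the forecasts of others,'' arXiv:2603.12140, 2026.

\bibitem{HeAn19}
N.~Heydaribeni and A.~Anastasopoulos, ``Linear equilibria for dynamic LQG games with asymmetric information and dependent types,'' arXiv:1909.04834, 2019.

\bibitem{HeAn20}
N.~Heydaribeni and A.~Anastasopoulos, ``Structured equilibria for dynamic games with asymmetric information and dependent types,'' arXiv:2009.04253, 2020.

\bibitem{Wi88}
H.~S. Witsenhausen, ``Equivalent stochastic control problems,'' \emph{Math. Control Signals Systems}, vol.~1, pp. 3--11, 1988.

\bibitem{HoYu}
I.~Hogeboom-Burr and S.~Y\"uksel, ``Sequential stochastic control (single or multi-agent) problems nearly admit change of measures with independent measurements,'' arXiv:2111.15120, 2021.

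\bibitem{Ma86}
A.~M. Makowski, ``Filtering formulae for partially observed linear systems with non-Gaussian initial conditions,'' \emph{Stochastics}, vol.~16, pp. 1--24, 1986.

\bibitem{SoMa88}
R.~B. Sowers and A.~M. Makowski, ``Discrete-time filtering for linear systems in correlated noise with non-Gaussian initial conditions,'' Univ. of Maryland, ISR Tech. Rep. TR 1988-85, 1988.

\bibitem{AnMo79}
B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.

\end{thebibliography}

\end{document}
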